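# On the normal cone to a finite union of polyhedral cones: a short proof of the corrected Henrion–Outrata formula

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J52, 90C31.

*Key words and phrases.* Limiting normal cone, union of polyhedral cones, separation.

**Abstract**

This note gives a short proof of the formula of Henrion and Outrata for the limiting normal cone to a finite union of convex polyhedral cones. The test that selects the terms of the formula needs a small correction: as stated in their preprint, it gives a wrong result for two adjacent quadrants. The corrected formula is proved for arbitrary data from the definitions and one elementary separation lemma. The proof passes through a second formula, in which active inequalities are chosen in only one of the cones. Finally, both of their formulae for two cones are deduced, the refined one under their assumptions of positive linear independence and irredundance.

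## 1 Introduction

Finite unions of convex polyhedra occur as constraint sets in disjunctive and stochastic programming. Optimality and stability conditions for such problems are commonly expressed through the limiting normal cone of Mordukhovich [5], see [7]. One therefore wants to read this cone off the inequalities that describe the polyhedra.

For the graph of the normal cone mapping of a convex polyhedron, this was done in [2]. Henrion and Outrata [4] treated arbitrary unions. They gave a formula for two cones (Theorem 4.4), a refinement of it (Theorem 5.2), and a general formula for $N$ cones (Theorem 6.1). Here and below, the numbering and the statements are those of the preprint version of [4].

Their derivation of the general formula first writes the limiting cone as a union of Fréchet normal cones. It then decomposes the set, computes the Fréchet cone on each part by calculus rules, and identifies the nonempty parts by Motzkin's theorem. The results for two cones have separate proofs. Later, Gfrerer [3, Lemma 2.2] represented directional limiting normal cones to polyhedral sets as unions of Fréchet cones, and Adam, Červinka and Pištěk [1] developed a method based on stratifications.

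The aim of this note is to obtain all three formulae of [4] from one short argument. It uses no decomposition of the set, no tangent cones and no calculus rules, and it never computes a Fréchet cone. The proposed union of cones is closed, so for one inclusion it is enough that it contains every Fréchet normal. For the other, each vector $v$ in the union comes with a ray on which $\langle v,\cdot\rangle$ is locally maximal over the set. Only one of the cones is needed to produce this ray. This gives a second formula, whose case $N=2$ is Theorem 4.4 of [4].

The index data of the first formula are those of [4]. The separation lemma is a classical form of the theorems of Farkas and Motzkin, and we include its textbook proof. A direct check of Fréchet normality on a neighbourhood, similar to our last step, occurs in the proof of [3, Lemma 2.2].

Theorem 6.1 of [4] cannot be proved literally as printed, because it is false in that form (Example 3.2). Its test is meant to express the solvability of the system (28) of [4], but has a conic hull where a convex hull is needed. We prove the theorem with the test that does express this solvability, under no assumption on the data. The printed version remains valid as an upper estimate, and as an equality for data in general position (Remark 3.3).

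Section 2 contains the definitions and the separation lemma. Section 3 proves the formulae for $N$ cones, and Section 4 specializes them to two cones.

## 2 Preliminaries

For a closed set $\Lambda\subseteq\mathbb R^n$ and $x\in\Lambda$, the *Fréchet normal cone* $\hat N_\Lambda(x)$ consists of all $v$ such that
$$\langle v,y-x\rangle\le o(\|y-x\|)\qquad (y\in\Lambda,\ y\to x).$$
The *limiting normal cone* $N_\Lambda(\bar x)$ consists of all limits of sequences $v_\nu\in\hat N_\Lambda(x_\nu)$ with $x_\nu\in\Lambda$ and $x_\nu\to\bar x$.

We write conv, con and span for the convex, convex conic and linear hulls, with $\operatorname{conv}\varnothing=\varnothing$ and $\operatorname{con}\varnothing=\operatorname{span}\varnothing=\{0\}$. The negative polar of a cone $K$ is denoted by $K^*$. The only result we quote for the main theorem is that a finitely generated convex cone is closed [6, Theorem 19.1].

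**Lemma 2.1** *Let $D\subseteq\mathbb R^n$ be finite and let $K$ be a finitely generated convex cone with $\operatorname{conv}D\cap K=\varnothing$. Then there is an $x\in K^*$ with $\langle d,x\rangle>0$ for all $d\in D$.*

**Proof.** If $D=\varnothing$, take $x=0$. Otherwise, $\operatorname{conv}D-K$ is closed and convex and does not contain $0$. Let $x$ be its shortest element. For any $z$ in this set, $\|x+t(z-x)\|^2\ge\|x\|^2$ for $t\in[0,1]$, whence $\langle z,x\rangle\ge\|x\|^2>0$. Apply this to $z=d-\lambda w$ with $d\in D$ and $w\in K$, first for $\lambda=0$ and then for $\lambda\to\infty$. ■

Throughout, we consider
$$\Lambda=\bigcup_{i=1}^N\Lambda_i,\qquad \Lambda_i=\{x\in\mathbb R^n\mid\langle c,x\rangle\le0\ \ \forall c\in C_i\},\tag{1}$$
where the $C_i$ are arbitrary finite lists of vectors. Subsets and complements refer to positions in a list, so repetitions are allowed. As noted in [4], this covers a finite union of convex polyhedra at any of its points $\bar x$. One discards the polyhedra not containing $\bar x$ and the inequalities that are strict at $\bar x$, and moves $\bar x$ to the origin.

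## 3 The Case of $N$ Polyhedral Cones

Both formulae involve a nonempty set $I\subseteq\{1,\dots,N\}$ and one vector $d_i\in C_i$ for each $i\notin I$. We put $D:=\{d_i\mid i\notin I\}$.

For the first formula, choose in addition a subset $A_i\subseteq C_i$ for every $i\in I$, and put
$$G:=D\cup\bigcup_{i\in I}\{-c\mid c\in C_i\setminus A_i\},\qquad S:=\operatorname{span}\bigcup_{i\in I}A_i .$$
The test for such a choice is
$$\operatorname{conv}G\cap S=\varnothing.\tag{2}$$

For the second formula, choose instead a single index $k\in I$ and a single subset $A\subseteq C_k$. The test is now
$$\operatorname{conv}D\cap(\operatorname{span}A+\operatorname{con}C_k)=\varnothing.\tag{3}$$

**Theorem 3.1** *For every union $\Lambda$ as in (1), one has $N_\Lambda(0)=U=V$, where*
$$U:=\bigcup_{\substack{I,\,(d_i),\,(A_i)\\ \text{satisfying (2)}}}\ \bigcap_{i\in I}\operatorname{con}A_i,\qquad
V:=\bigcup_{\substack{I,\,(d_i),\,k,\,A\\ \text{satisfying (3)}}}\Big(\operatorname{con}A\cap\bigcap_{i\in I}\operatorname{con}C_i\Big).$$

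**Proof.** We show that $N_\Lambda(0)\subseteq U\subseteq V\subseteq N_\Lambda(0)$.

*Step 1: $N_\Lambda(0)\subseteq U$.* As a finite union of closed sets, $U$ is closed. So it suffices to show that $U$ contains every $v\in\hat N_\Lambda(x)$ with $x\in\Lambda$. Put
$$I:=\{i\mid x\in\Lambda_i\},\qquad A_i:=\{c\in C_i\mid\langle c,x\rangle=0\}\quad(i\in I),$$
and for $i\notin I$ choose $d_i\in C_i$ with $\langle d_i,x\rangle>0$. Then $\langle\cdot,x\rangle$ is positive on $G$ and zero on $S$, so (2) holds.

Suppose that $v\notin\operatorname{con}A_i$ for some $i\in I$. Lemma 2.1 gives an $h$ with $\langle v,h\rangle>0$ and $\langle c,h\rangle\le0$ for all $c\in A_i$. The other inequalities of $\Lambda_i$ are strict at $x$, so $x+th\in\Lambda_i$ for small $t>0$. This yields $t\langle v,h\rangle\le o(t)$, a contradiction. Hence $v\in U$.

*Step 2: $U\subseteq V$.* Given a choice satisfying (2), keep $I$ and the $d_i$, take any $k\in I$, and put $A:=A_k$. The resulting term of $V$ contains the given term of $U$, so only (3) has to be checked. If it failed, some $d\in\operatorname{conv}D$ would equal $s+\sum_{c\in C_k\setminus A}\mu_c c$ with $s\in\operatorname{span}A$ and $\mu_c\ge0$. Then
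$$\frac{d+\sum\mu_c(-c)}{1+\sum\mu_c}\in\operatorname{conv}G\cap S,$$
contrary to (2).

*Step 3: $V\subseteq N_\Lambda(0)$.* Let $v$ belong to the term of a choice satisfying (3). By Lemma 2.1, the open set
$$W:=\{y\mid\langle d,y\rangle>0\ \ \forall d\in D\}$$
contains a point $x\in(\operatorname{span}A+\operatorname{con}C_k)^*$. Thus $tx\in\Lambda_k\cap W$ for all $t>0$. Moreover, $\langle v,x\rangle=0$ because $v\in\operatorname{con}A$.

The set $W$ misses every $\Lambda_i$ with $i\notin I$. So each $y\in\Lambda\cap W$ lies in some $\Lambda_i$ with $i\in I$, and $v\in\operatorname{con}C_i$ gives
$$\langle v,y-tx\rangle=\langle v,y\rangle\le0 .$$
Hence $v\in\hat N_\Lambda(tx)$ for all $t>0$. Letting $t\downarrow0$, we obtain $v\in N_\Lambda(0)$. ■

The identity $N_\Lambda(0)=U$ is the corrected Theorem 6.1 of [4]. In the notation used there,
$$I=\mathbb I,\qquad d_i=c^{(i)}_{J_i},\qquad A_i=\{c^{(i)}_j\mid j\in\mathcal J_i\},\qquad \operatorname{con}G=R^{\mathcal J,J}_{\mathbb I},\qquad S=S^{\mathcal J}_{\mathbb I}.$$
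The system (28) of [4] asks for an $x$ such that $\langle\cdot,x\rangle$ is positive on $G$ and zero on $S$. Its solvability clearly implies (2), and the converse is Lemma 2.1. The test printed in [4], however, is
$$\operatorname{con}G\cap S=\{0\}.\tag{4}$$
The next example shows that (2) cannot be replaced by (4).

**Example 3.2** *In $\mathbb R^2$, with unit vectors $e_1,e_2$, let $C_1=\{e_1,e_2\}$ and $C_2=\{-e_1,e_2\}$. The two quadrants $\Lambda_1$ and $\Lambda_2$ make up the lower half-plane, so $N_\Lambda(0)=\mathbb R_+e_2$. Choose*
$$I=\{1\},\qquad A_1=\{e_1\},\qquad d_2=e_2 .$$
*Then $G=\{e_2,-e_2\}$ and $S=\mathbb Re_1$. This choice satisfies (4), but its term $\mathbb R_+e_1$ is not contained in $N_\Lambda(0)$. The test (2) rejects it, since $0\in\operatorname{conv}G$.*

**Remark 3.3** Every nonzero element of $\operatorname{con}G$ is a positive multiple of an element of $\operatorname{conv}G$. So (2) is equivalent to (4) together with $0\notin\operatorname{conv}G$. In particular, the union formed with (4) always contains $N_\Lambda(0)$.

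It equals $N_\Lambda(0)$ if the data are in general position, meaning that any $n$ or fewer entries of the combined list $C_1,\dots,C_N$ are linearly independent. Indeed, let (4) hold and $0\in\operatorname{conv}G$. Then some members of $G$ satisfy a linear relation with positive coefficients. By general position there are more than $n$ of them, and they span $\mathbb R^n$. The relation puts their negatives in $\operatorname{con}G$, so $\operatorname{con}G=\mathbb R^n$. Now (4) forces $S=\{0\}$, and the additional term is $\{0\}$.

**Remark 3.4** If every $C_i$ has $m$ entries, then $U$ involves $(2^m+m)^N-m^N$ choices to be tested, whereas $V$ involves $N2^m(m+1)^{N-1}$. For fixed $N\ge2$ and large $m$, the second number is much smaller.

## 4 The Case of Two Polyhedral Cones

For a finite list $C$ and a vector $d$, put
$$\mathcal A(C,d):=\{A\subseteq C\mid d\notin\operatorname{span}A+\operatorname{con}C\}.$$
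The family is unchanged if $\operatorname{con}C$ is replaced by $\operatorname{con}(C\setminus A)$, as it is written in [4].

**Corollary 4.1** ([4, Theorem 4.4]) *If $N=2$ in (1), then*
$$N_\Lambda(0)=(\Lambda_1^*\cap\Lambda_2^*)\ \cup\bigcup_{d\in C_2}\bigcup_{A\in\mathcal A(C_1,d)}\operatorname{con}A\ \cup\bigcup_{d\in C_1}\bigcup_{A\in\mathcal A(C_2,d)}\operatorname{con}A.\tag{5}$$

**Proof.** The right-hand side is $V$. For $I=\{1,2\}$, the set $D$ is empty, so (3) always holds and the largest term is $\operatorname{con}C_1\cap\operatorname{con}C_2$. This equals $\Lambda_1^*\cap\Lambda_2^*$, because Lemma 2.1, applied to one-point sets, gives $\Lambda_i^*=\operatorname{con}C_i$. For $I=\{1\}$, the test (3) reads $A\in\mathcal A(C_1,d_2)$, and the term is $\operatorname{con}A$. The case $I=\{2\}$ is symmetric. ■

For the refined formula, let $E(C,d)$ consist of those $c\in C$ for which $\mathbb R_+c$ is an extreme ray of $\operatorname{con}(C\cup\{-d\})$. We use two standard facts [6, Section 18]. A convex cone containing a line has no extreme ray. A finitely generated cone containing no line is generated by those of its generators that lie on extreme rays.

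**Corollary 4.2** ([4, Theorem 5.2]) *Let $N=2$. Assume that each of the lists $C_1,C_2$ is positively linearly independent and contains no redundant inequality. Then (5) remains true with every $\mathcal A(C_i,d)$ replaced by $\mathcal A(E(C_i,d),d)$.*

**Proof.** Let $C$ be one of the lists, let $d$ be an entry of the other, and put $E:=E(C,d)$. Positive linear independence gives $d\ne0$.

If $d\in\operatorname{con}C$, then $\mathcal A(C,d)$ is empty. Moreover, $\operatorname{con}(C\cup\{-d\})$ contains the line $\mathbb Rd$, so $E=\varnothing$. The replacement therefore adds only the term $\{0\}$, which is already contained in (5).

If $d\notin\operatorname{con}C$, then $C\cup\{-d\}$ is positively linearly independent, so its conic hull contains no line. Hence every $c\in C\setminus E$ can be written as
$$c=w_c-\mu_cd,\qquad w_c\in\operatorname{con}E,\quad\mu_c\ge0,\tag{6}$$
and $\mu_c>0$ because $c$ is not redundant. We claim that $\mathcal A(C,d)=\mathcal A(E,d)$.

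If $A\subseteq C$ contains some $c\notin E$, then $d=(w_c-c)/\mu_c\in\operatorname{span}A+\operatorname{con}C$, so $A$ belongs to neither family. Now let $A\subseteq E$. If $d\in\operatorname{span}A+\operatorname{con}C$, substituting (6) gives $(1+\beta)d\in\operatorname{span}A+\operatorname{con}E$ for some $\beta\ge0$. Thus $d\in\operatorname{span}A+\operatorname{con}E$. The converse implication holds since $E\subseteq C$, which proves the claim. ■

## References

[1] Adam, L., Červinka, M. and Pištěk, M.: Normally admissible stratifications and calculation of normal cones to a finite union of polyhedral sets, Set-Valued Var. Anal. 24 (2016), 207–229.

[2] Dontchev, A.L. and Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996), 1087–1105.

[3] Gfrerer, H.: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, SIAM J. Optim. 24 (2014), 898–931; arXiv:1611.08257.

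[4] Henrion, R. and Outrata, J.: On calculating the normal cone to a finite union of convex polyhedra, WIAS Preprint No. 1146, Berlin, 2006. Journal version: Optimization 57 (2008), 57–78.

[5] Mordukhovich, B.S.: Maximum principle in the problem of time optimal response with nonsmooth constraints, J. Appl. Math. Mech. 40 (1976), 960–969.

[6] Rockafellar, R.T.: *Convex Analysis*, Princeton University Press, Princeton, 1970.

[7] Rockafellar, R.T. and Wets, R.J.-B.: *Variational Analysis*, Springer, Berlin, 1998.
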